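\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
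\newtheorem{problem}[theorem]{Problem}

\title{An equivalence theorem for multistep primal-dual algorithms, with an application to Proximal AMA without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The Proximal Alternating Minimization Algorithm (Proximal AMA) solves two-block convex problems with linear constraints when one block is strongly convex. We study all algorithms that arise from it when the proximal centers and the arguments of the coupling operator are replaced by fixed affine combinations of earlier iterates. This class contains linearized ADMM and the Arrow--Hurwicz, Chambolle--Pock, reflected, inertial and golden ratio primal-dual methods. We prove that, for small stepsizes, any such algorithm that works in the absence of coupling behaves on all convex problems in Hilbert spaces as it does on the scalar Lagrangian $-xp$. If it is bounded on the scalar problem, then it is bounded on every convex problem with a saddle point and has the ergodic rate $O(1/N)$. If it converges on the scalar problem, then it converges weakly on every such problem, with the same worst-case exponent for the optimality residual. The sign of one Taylor coefficient decides which case occurs. In particular, Proximal AMA has the rate $O(1/N)$ without strong convexity. The equivalence fails for general monotone operators.\vspace{1ex}

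\noindent\textbf{Key Words.} Proximal AMA, primal-dual algorithms, multistep methods, saddle points, cyclic monotonicity, convergence rates\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 65K05, 65L06, 90C25

\section{Introduction and preliminaries}\label{sec1}

Building on the Alternating Minimization Algorithm of Tseng \cite{tseng}, Bitterlich, Bo\c{t}, Csetnek and Wanka \cite{bbcw} introduced Proximal AMA (see \cite{pong} for an earlier variant) for the problem
\begin{equation}\label{P}
\min_{x,z}\ f(x)+h_1(x)+g(z)+h_2(z)\quad\text{s.t.}\quad Ax+Bz=b.
\end{equation}
All four functions are convex, and $h_i$ has an $L_i$-Lipschitz continuous gradient. With a constant stepsize $c>0$ and constant positive semidefinite metrics $M_1,M_2$, their method is the following.

\begin{algorithm}[Proximal AMA]\label{alg:ama}
Starting from $(x^0,z^0,p^0)$, compute for $k\geq0$
\begin{align*}
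x^{k+1}&=\argmin_x\Big\{f(x)-\langle p^k,Ax\rangle+\langle\nabla h_1(x^k),x\rangle+\tfrac12\|x-x^k\|_{M_1}^2\Big\},\\
z^{k+1}&\in\argmin_z\Big\{g(z)-\langle p^k,Bz\rangle+\tfrac c2\|Ax^{k+1}+Bz-b\|^2+\langle\nabla h_2(z^k),z\rangle+\tfrac12\|z-z^k\|_{M_2}^2\Big\},\\
p^{k+1}&=p^k+c(b-Ax^{k+1}-Bz^{k+1}).
\end{align*}
\end{algorithm}

\begin{theorem}[\cite{bbcw}]\label{th:old}
Let $f$ be $\gamma$-strongly convex, $A\neq0$ and $c<2\gamma/\|A\|^2$. Let $M_i-\frac{L_i}2\Id$ be positive semidefinite for $i=1,2$, and let $M_2-\frac{L_2}2\Id$ or $B^*B$ be uniformly positive definite. If the Lagrangian of \eqref{P} has a saddle point, then the iterates of Algorithm \ref{alg:ama} converge weakly to one.
\end{theorem}

The permitted stepsize vanishes with $\gamma$. If the first subproblem uses $2p^k-p^{k-1}$ in place of $p^k$, one obtains linearized ADMM, which needs no strong convexity \cite{st}. Many other ways of reusing old iterates have been proposed, among them extrapolation \cite{cp}, inertia \cite{lp}, reflection \cite{mt} and running averages \cite{cy}. Each comes with its own Lyapunov function. This raises the question of which rules give a convergent method, and whether Algorithm \ref{alg:ama}, which uses none, needs strong convexity at all.

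We answer this question, for small stepsizes, for all rules with constant coefficients. Two requirements are evidently necessary. The method has to work when $A=0$, and it has to work on the scalar problem with Lagrangian $-xp$. Theorem \ref{th:main} shows that they are sufficient. Moreover, the scalar problem determines whether the iterates converge or only their averages approach optimality, and how fast the optimality residual decays. The stepsize bound and the constants in the estimates depend on the rules alone. They do not depend on the dimension or on $f$ and $g$, whose domains may be unbounded.

The closest earlier results concern single methods. The Chambolle--Pock method with extrapolation parameter $\theta$ converges for $\theta=1$ \cite{cp}, for $\theta>1/2$ \cite{bug} and for $0<\theta\leq1$ \cite{upa}. The case $\theta=0$ is the Arrow--Hurwicz method, a special case of Algorithm \ref{alg:ama}. Its iterates need not converge \cite{hxy}, and on unconstrained bilinear problems it conserves a quadratic energy \cite{bgp}. An ergodic rate $O(1/N)$ for it was proved in \cite{nikd} for matrix games, with a stepsize depending on a complementarity constant of the game, and is reported in \cite{tpko} for bounded domains and Lipschitz functions. For a given method and given parameters one can also search for a Lyapunov function by semidefinite programming \cite{lrp,ubtg}. We are not aware of an earlier necessary and sufficient criterion for the whole class.

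Our statement is modelled on Dahlquist's equivalence theorems for multistep integrators \cite{dah56,dah78}. The proof uses the multiplier method of Zames and Falb \cite{zf} and of Willems and Brockett \cite{wb} (see also \cite{no}), together with the continuation argument of Megretski and Rantzer \cite{mr}. The separation argument in Lemma \ref{lem:zero} is related to \cite{ks} and to the construction of cycles in \cite{gdt}. A passage from linear to nonlinear problems is not possible in general, as the heavy ball method shows \cite{lrp}. Here it rests on Lemmas \ref{lem:corr} and \ref{lem:cut}: a multiplier with a slowly decaying kernel remains valid under an arbitrary smooth correction near frequency zero.

We now fix notation, following \cite{bc}. For a real Hilbert space $\XX$, let $\Gamma(\XX)$ be the set of proper, convex and lower semicontinuous functions on $\XX$, and let $\psi^*$ be the conjugate of $\psi$. We write $\mathcal S_+(\XX)$ for the bounded, self-adjoint, positive semidefinite operators and $\preccurlyeq$ for the Loewner order. Further, $\|u\|_M^2=\langle u,Mu\rangle$ and $\mathcal P_\rho(\XX)=\{M\in\mathcal S_+(\XX):\rho\Id\preccurlyeq M\}$.

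On sequences indexed by $\ZZ$, let $q$ be the backward shift, $(qu)_k=u_{k-1}$, and put $\Delta=1-q$. A \emph{symbol} is a series $E=\sum_{j\in\ZZ}E_jq^j$ with real summable coefficients. We identify it with the function of $\omega\in[-\pi,\pi]$ obtained by setting $q=e^{-i\omega}$. On $\ell^2=\ell^2(\ZZ;\XX)$, whose norm is $\|\cdot\|_2$, it multiplies the Fourier transform $\hat u(\omega)=\sum_ku_ke^{-ik\omega}$ by $E(\omega)$, and its adjoint is $\bar E$. Let $\pi_j=\pi_0(1+|j|)^{-3/2}$, where $\pi_0$ is chosen so that $\sum_j\pi_j=1$. We set
\[
\|E\|_\pi=\sup_j\frac{|E_j|}{\pi_j},\qquad [u,v]=\sum_{j,k\in\ZZ}\pi_j|\langle u_k,v_{k-j}\rangle|,\qquad \nu=2-\sum_j\pi_jq^j.
\]
Then $\sum_j|E_j|\leq\|E\|_\pi$. Since one of $|l|$ and $|j-l|$ is at least $|j|/2$, we have $\sum_l\pi_l\pi_{j-l}\leq6\pi_j$, and hence $\|EE'\|_\pi\leq6\|E\|_\pi\|E'\|_\pi$. The function $\nu$ takes values in $[1,3]$ and equals $1$ at $\omega=0$.

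Let $\mathcal Z$ be the cone of finite sums $\sum_{j\in\ZZ}m_j(1-q^j)$ with $m_j\geq0$. We call a symbol \emph{admissible} if it has the form $U=\nu+Z+E$ with $Z\in\mathcal Z$ and $\|E\|_\pi\leq\frac12$. In this case $\re U\geq\frac12$, and $\bar U$ is admissible too.

\begin{lemma}\label{lem:corr}
Let $\psi\in\Gamma(\XX)$ satisfy $\psi\geq\psi(0)=0$, and let $u,v\in\ell^2$ satisfy $v_k\in\partial\psi(u_k)$ for all $k$. Then $\langle u,Uv\rangle\geq\frac12[u,v]$ for every admissible $U$.
\end{lemma}

\begin{proof}
We have $\psi^*\geq0$ and $\psi(u_k)+\psi^*(v_k)=\langle u_k,v_k\rangle$. Fix $j$ and put $t_k=\langle u_k,v_{k-j}\rangle$ and $t_k'=\psi(u_k)+\psi^*(v_{k-j})\geq0$. Then $\sum_kt'_k=\langle u,v\rangle$. The Young--Fenchel inequality gives $t_k\leq t_k'$, and so $|t_k|\leq2t_k'-t_k$. Summing over $k$, we get
\[
\langle u,(1-q^j)v\rangle\geq0,\qquad\sum_k|\langle u_k,v_{k-j}\rangle|\leq\langle u,(2-q^j)v\rangle .
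\]
Thus $\langle u,Zv\rangle\geq0$ and $\langle u,\nu v\rangle\geq[u,v]$. Finally, $|\langle u,Ev\rangle|\leq\|E\|_\pi[u,v]$.
\end{proof}

Fix a smooth even function $\chi_0:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\delta>0$ put $\chi(\omega)=\chi_0(\omega/\delta)$.

\begin{lemma}\label{lem:cut}
Let $E$ be a smooth function near $\omega=0$ with $E(0)=0$ and $E(-\omega)=\overline{E(\omega)}$. Then $\|\chi E\|_\pi=O(\sqrt\delta)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The $L^1$-norms of $\chi E$, $(\chi E)'$ and $(\chi E)''$ are $O(\delta^2)$, $O(\delta)$ and $O(1)$. The coefficients of $\chi E$ are real. The one with index $0$ is $O(\delta^2)$. Integration by parts bounds the others by a constant times $\min\{\delta|j|^{-1},j^{-2}\}\leq\sqrt\delta\,|j|^{-3/2}$.
\end{proof}

\section{The multistep Proximal Alternating Minimization Algorithm}\label{sec2}

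We work in the setting of \cite{bbcw}, but we drop strong convexity and allow $A=0$.

\begin{problem}\label{prob}
Let $\HH,\GG,\KK$ be real Hilbert spaces, $f\in\Gamma(\HH)$, $g\in\Gamma(\GG)$ and $b\in\KK$. Let $h_1:\HH\to\R$ and $h_2:\GG\to\R$ be convex and differentiable, with gradients that are Lipschitz continuous with constants $L_1,L_2\geq0$. Let $A:\HH\to\KK$ and $B:\GG\to\KK$ be linear and continuous. The task is to solve \eqref{P}.
\end{problem}

We denote the objective of \eqref{P} by $\Phi$, its optimal value by $\Phi^*$, and its Lagrangian by $L(x,z,p)=\Phi(x,z)+\langle p,b-Ax-Bz\rangle$. The saddle points of $L$ are the zeros $w=(x,z,p)$ of the maximally monotone operator
\[
\FF(w)=\big(\partial f(x)+\nabla h_1(x)-A^*p\big)\times\big(\partial g(z)+\nabla h_2(z)-B^*p\big)\times\{Ax+Bz-b\}.
\]

A \emph{rule} is a real power series $\alpha(q)=\sum_{j\geq0}\alpha^{(j)}q^j$ with radius of convergence greater than $1$ and with $\alpha(1)=1$. It produces the affine combinations $(\alpha u)^k=\sum_j\alpha^{(j)}u^{k-j}$. A \emph{scheme} consists of four rules $\alpha_1,\alpha_2,\beta_1,\beta_2$, together with a number $\vartheta\in(0,1)$ such that all their coefficients are $O(\vartheta^j)$. A \emph{history} is a sequence $(u^k)_{k\leq0}$ with $\sum_{j\geq0}\vartheta^j\|u^{-j}\|^2<+\infty$, for instance a constant one. For polynomial rules only finitely many of its terms are used.

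\begin{algorithm}[Multistep Proximal AMA]\label{alg}
Let a scheme be given. Let $c>0$, $M_1\in\mathcal P_\rho(\HH)$ and $M_2\in\mathcal S_+(\GG)$, with $M_2+B^*B\in\mathcal P_\rho(\GG)$, for some $\rho>0$. If $\alpha_2\neq1$, let $M_2=0$. Choose $z^0$ and histories for $x$ and $p$. For $k\geq0$ compute
\begin{align*}
x^{k+1}&=\argmin_x\Big\{f(x)-\langle(\beta_1p)^k,Ax\rangle+\langle\nabla h_1(x^k),x\rangle+\tfrac12\|x-(\alpha_1x)^k\|_{M_1}^2\Big\},\\
z^{k+1}&=\argmin_z\Big\{g(z)-\langle(\alpha_2p)^k,Bz\rangle+\tfrac c2\|A(\beta_2x)^{k+1}+Bz-b\|^2\\
&\hspace{5.5cm}+\langle\nabla h_2(z^k),z\rangle+\tfrac12\|z-z^k\|_{M_2}^2\Big\},\\
p^{k+1}&=(\alpha_2p)^k+c\big(b-A(\beta_2x)^{k+1}-Bz^{k+1}\big).
\end{align*}
\end{algorithm}

\begin{remark}\label{rem:pd}\upshape
If all four rules equal $1$, this is Algorithm \ref{alg:ama}. For $B=-\Id$, $b=0$, $h_1=h_2=0$, $M_1=\tau^{-1}\Id$, $M_2=0$ and $y=-p$, it is the general multistep primal-dual method for minimizing $f+g\circ A$:
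\[
x^{k+1}=\prox_{\tau f}\big((\alpha_1x)^k-\tau A^*(\beta_1y)^k\big),\qquad y^{k+1}=\prox_{cg^*}\big((\alpha_2y)^k+cA(\beta_2x)^{k+1}\big).
\]
\end{remark}

Two kinds of instances will serve as tests. First, take $A=0$ in Remark \ref{rem:pd} and let $f$ and $g^*$ be indicator functions. Each variable then obeys a recursion
\begin{equation}\label{proj}
u^{k+1}=P_\Omega\big((\alpha u)^k\big),
\end{equation}
where $\alpha\in\{\alpha_1,\alpha_2\}$ and $P_\Omega$ is the projection onto a nonempty closed convex set. Second, the \emph{scalar problem} with parameter $s>0$ has $\HH=\KK=\R$, $\GG=\{0\}$, $\Phi=0$, $A=s$, $b=0$ and $M_1=c=1$. Its Lagrangian is $-sxp$, and its only saddle point is $0$. Equivalently, the algorithm is run on $-xp$ with both stepsizes equal to $s$.

We attach to a scheme the power series and the function
\[
a_i=1-q\alpha_i=\Delta\tilde a_i,\qquad d_1=q\beta_1,\qquad d_2=\beta_2,\qquad\Lambda(\omega)=\frac{a_1a_2}{d_1d_2}\Big|_{q=e^{-i\omega}} .
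\]
With $\sigma_i=\tilde a_i(1)$ we have $\Lambda(\omega)=-\sigma_1\sigma_2\omega^2+O(\omega^3)$. For real $\omega$ near $0$, the function
\[
\Theta(\omega)=\im\Lambda(\omega)
\]
is therefore analytic, odd and $O(\omega^3)$.

\begin{definition}
A rule $\alpha$ is \emph{zero-stable} if $u^{k+1}-u^k\to0$ in \eqref{proj} for every Hilbert space, every $\Omega$ and every history. A scheme is zero-stable if $\alpha_1$ and $\alpha_2$ are. It is \emph{neutral} if $\Theta\equiv0$. Otherwise $\Theta(\omega)=\Theta_0\omega^{2n+1}+O(\omega^{2n+3})$ with $\Theta_0\neq0$ and $n\geq1$. The scheme is then \emph{dissipative of order $n$} if $\Theta_0>0$, and \emph{unstable} if $\Theta_0<0$.
\end{definition}

\begin{remark}\label{rem:zero}\upshape
Write $1-q\alpha=\Delta\tilde a$. If $\re\tilde a>0$ on the unit circle, then $\alpha$ is zero-stable. Indeed, \eqref{proj} gives $\langle(\tilde a\Delta u)^k,(\Delta u)^k\rangle\leq0$ for $k\geq2$. Let $y$ equal $\Delta u$ for $2\leq k\leq N$ and vanish elsewhere. Then $(\tilde a\Delta u)^k=(\tilde ay)^k+O(\vartheta^k)$ for these $k$. Hence $(\min\re\tilde a)\|y\|_2^2\leq\langle\tilde ay,y\rangle\leq O(\|y\|_2)$ uniformly in $N$, and the increments are square summable. For $|t|<1$ this covers the inertial rule $1+t\Delta$, with $\tilde a=1-tq$, and the averaging rule $(1-t)/(1-tq)$, with $\tilde a=1/(1-tq)$.
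\end{remark}

Zero-stability is a qualitative property, but it always implies a quantitative inequality.

\begin{lemma}\label{lem:zero}
Let $\alpha$ be zero-stable and $a=1-q\alpha=\Delta\tilde a$. Then $\tilde a$ has no zero in the closed unit disc, $\tilde a(1)>0$, and there is $Z\in\mathcal Z$ with $\re(Za)\geq|\Delta|^2$ on the unit circle.
\end{lemma}

\begin{proof}
We have $\tilde a(0)=1$. Suppose that $\tilde a(q_0)=0$ with $0<|q_0|\leq1$. Then $u^k=q_0^{-k}$, or $u^k=k$ if $q_0=1$, solves \eqref{proj} for $\Omega=\mathbb C\cong\R^2$, and its increments do not tend to zero. So there is no such zero. As $\tilde a$ is real on $[0,1]$, it follows that $\tilde a(1)>0$.

The functions $\re(Za)/|\Delta|^2=\re(\tilde aZ/\bar\Delta)$ with $Z\in\mathcal Z$ are continuous on the circle and form a convex cone. It suffices to show that one of them is strictly positive. If none is, the theorems of Hahn--Banach and Riesz give a probability measure $\lambda$ with
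\[
\int\re\big(\tilde a\,(1-q^j)/\bar\Delta\big)\,d\lambda\leq0\qquad\forall j\in\ZZ.
\]
In the real Hilbert space $L^2(\lambda;\mathbb C)$ consider the trigonometric polynomials $u^k=(e^{ik\omega}-1)/(1-e^{-i\omega})$, $k\in\ZZ$. They satisfy $\|u^k\|\leq|k|$, $(\Delta u)^k=e^{ik\omega}$ and $(au)^k=\tilde a(e^{-i\omega})e^{ik\omega}$. The integral above equals
\[
\langle(au)^k,u^k-u^{k+j}\rangle=\langle(\alpha u)^{k-1}-u^k,\,u^{k+j}-u^k\rangle .
\]
Hence $(u^k)$ solves \eqref{proj}, with $\Omega$ the closed convex hull of $\{u^k:k\in\ZZ\}$. All increments have norm $1$, which contradicts zero-stability.
\end{proof}

For $w=(x,z,p)$ put $|w|^2=\|x\|_{M_1}^2+\|z\|_{M_2}^2+c^{-1}\|p\|^2$. Let $w^k=(x^k,z^k,p^k)$ be the iterates, where $z^k=z^0$ for $k<0$. The initial distance to a saddle point $w^*=(x^*,z^*,p^*)$ is the number $R$ given by
\[
R^2=\sum_{j\geq0}\vartheta^j|w^{-j}-w^*|^2 .
\]
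We can now state the main result.

\begin{theorem}\label{th:main}
Consider Algorithm \ref{alg} with a zero-stable scheme.
\begin{enumerate}
\item[(i)] Let $s>0$ be sufficiently small. If the scheme is unstable, then the iterates for the scalar problem grow exponentially for some history. If it is neutral, then they stay away from $0$ for some history.
\end{enumerate}
Now let the scheme be neutral or dissipative. There are $\varepsilon_0,C>0$, depending only on the scheme, such that the following holds for every instance of Problem \ref{prob} with a saddle point $w^*$ and for every history, provided that
\begin{equation}\label{step}
cA^*A+L_1\Id\preccurlyeq\varepsilon_0M_1,\qquad L_2\Id\preccurlyeq\varepsilon_0M_2 .
\end{equation}
\begin{enumerate}
\item[(ii)] The iterates are bounded, and
\begin{equation}\label{mainbound}
\sup_{k\geq1}|w^k-w^*|^2+\sum_{k\geq1}\big(L(x^k,z^k,p^*)-\Phi^*\big)\leq CR^2 .
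\end{equation}
The averages $(\bar x^N,\bar z^N)=\frac1N\sum_{k=1}^N(x^k,z^k)$ satisfy
\begin{equation}\label{ergodic}
\|A\bar x^N+B\bar z^N-b\|\leq\frac{CR}{\sqrt c\,N},\qquad|\Phi(\bar x^N,\bar z^N)-\Phi^*|\leq\frac CN\Big(R^2+\frac{R\|p^*\|}{\sqrt c}\Big).
\end{equation}
\item[(iii)] If the scheme is dissipative, or if $f$ is strongly convex, then $|w^{k+1}-w^k|\to0$ and $(w^k)$ converges weakly to a saddle point.
\item[(iv)] If the scheme is dissipative of order $n$, then
\[
\frac1N\sum_{k=1}^N\dist(0,\FF(w^k))^2\leq C\max\{\|M_1\|,\|M_2\|,c^{-1}\}\,R^2N^{-1/n}.
\]
The exponent is exact: for every large $N$ there are a scalar problem satisfying \eqref{step} and a history with $\dist(0,\FF(w^k))^2\geq C^{-1}R^2N^{-1/n}>0$ for $1\leq k\leq N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $C$ denotes constants that depend only on the scheme. They are independent of the auxiliary parameters $\delta$ and $J$ until these are fixed in Step 6. We take $\varepsilon_0\leq1$. By Lemma \ref{lem:zero}, $\sigma_1,\sigma_2>0$.

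\medskip\noindent\emph{Step 1: the scalar problem.}
Near $0$ we can write $-\Lambda=G^2$ with a holomorphic function $G(\omega)=\sqrt{\sigma_1\sigma_2}\,\omega+O(\omega^2)$. For small $s>0$ let $\omega_s=s/\sqrt{\sigma_1\sigma_2}+O(s^2)$ solve $G(\omega_s)=s$. Put $t=\re\omega_s$ and $q_s=e^{-i\omega_s}$. We have $\Theta(t)=-2\re G(t)\im G(t)$. The mean value theorem gives $0=\im G(\omega_s)=\im G(t)+(\sqrt{\sigma_1\sigma_2}+o(1))\im\omega_s$ as $s\to0$. Therefore
\begin{equation}\label{root}
\im\omega_s=(1+o(1))\frac{\Theta(t)}{2\sigma_1\sigma_2\,t}.
\end{equation}
On the scalar problem the algorithm reads $a_1x=sd_1p$, $a_2p=-sd_2x$. It is solved by
\[
x^k=\re\big(d_1(q_s)q_s^{-k}\big),\qquad p^k=\re\big(s^{-1}a_1(q_s)q_s^{-k}\big),\qquad k\in\ZZ .
\]
As $s\to0$, we have $d_1(q_s)\to1$ and $s^{-1}a_1(q_s)\to i\sqrt{\sigma_1/\sigma_2}$. Hence $|w^k|e^{k\im\omega_s}$ and $R$ lie in $[C^{-1},C]$, and \eqref{root} yields (i). In the dissipative case take $s=N^{-1/(2n)}$. Then $0<\im\omega_s\leq C/N$. Since $\dist(0,\FF(w^k))=s|w^k|$, the lower bound in (iv) follows.

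\medskip\noindent\emph{Step 2: centering.}
From now on the scheme is not unstable and \eqref{step} holds. Put $w_k=(x_k,z_k,p_k)=w^k-w^*$ for $k\geq1$, and $w_k=0$ for $k\leq0$. Define
\[
\tilde f(x)=f(x^*+x)-f(x^*)-\langle A^*p^*-\nabla h_1(x^*),x\rangle .
\]
Define $\tilde g,\tilde h_1,\tilde h_2$ in the same way, with the subgradients $B^*p^*-\nabla h_2(z^*)$, $\nabla h_1(x^*)$ and $\nabla h_2(z^*)$. These four functions are nonnegative and vanish at $0$. Let $T=\sum_{j\geq0}T_jq^j$ be the linear operator
\[
Tw=\big(M_1a_1x-A^*d_1p,\ \ M_2\Delta z-B^*p,\ \ c^{-1}a_2p+Ad_2x+Bz\big).
\]
The optimality conditions of the two subproblems and the update of $p$ say that
\begin{equation}\label{system}
Tw+v+qv'=e^0,
\end{equation}
where $v$ and $e^0$ vanish for $k\leq0$ and
\begin{equation}\label{graph}
v_k=(\xi_k,\eta_k,0)\in\partial\tilde f(x_k)\times\partial\tilde g(z_k)\times\{0\},\qquad v_k'=\big(\nabla\tilde h_1(x_k),\nabla\tilde h_2(z_k),0\big).
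\end{equation}
The term $e^0$ contains the history. For $k\geq1$ it equals $-\sum_{j\geq k}T_j(w^{k-j}-w^*)$, except that for $k=1$ the vector $(\nabla\tilde h_1(x^0-x^*),\nabla\tilde h_2(z^0-z^*),0)$ is also subtracted. By \eqref{step},
\begin{equation}\label{cross}
|\langle Ax,p\rangle|\leq\sqrt{\varepsilon_0}\,\|x\|_{M_1}\,c^{-1/2}\|p\| .
\end{equation}
The operator $B$ occurs only in $T_0$. Hence, for all $u,u'\in\HH\times\GG\times\KK$ and $j,k\geq1$,
\begin{equation}\label{decay}
|\langle u,T_ju'\rangle|\leq C\vartheta^j|u||u'|,\qquad|\langle u,e^0_k\rangle|\leq C\vartheta^kR|u| .
\end{equation}
For any sequences related by \eqref{graph} we set
\[
\BB(w)=[x,\xi]+[z,\eta]+[x,\nabla\tilde h_1(x)]+[z,\nabla\tilde h_2(z)].
\]

\medskip\noindent\emph{Step 3: the symbols with which \eqref{system} is tested.}
We treat high and low frequencies separately. Since $|\re a_i|\leq C|\Delta|^2$, a large multiple $Z_i\in\mathcal Z$ of the symbol from Lemma \ref{lem:zero} satisfies
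\begin{equation}\label{high}
\re\big((\nu+Z_i)a_i\big)\geq\tfrac12|\Delta|^2,\qquad i=1,2.
\end{equation}
If $\alpha_2=1$ we take $Z_2=0$, which is possible because $\re\Delta=\frac12|\Delta|^2$.

For $\omega$ near $0$ and a constant $\kappa>0$ define
\[
r=\frac{\kappa\,\Theta(\omega)}{\sin\omega},\qquad Q_2=\frac{r+i\sigma_2\sin\omega}{a_2},\qquad Q_1=\frac{\overline{Q_2d_2}}{d_1}.
\]
The function $r$ is analytic, even and $O(\omega^2)$. It is nonnegative near $0$ because the scheme is not unstable. The functions $Q_i$ are smooth, with $Q_i(0)=1$ and $Q_i(-\omega)=\overline{Q_i(\omega)}$. We compute
\[
\re(Q_1a_1)=\Big|\frac{d_2}{a_2}\Big|^2\re\big((r-i\sigma_2\sin\omega)\Lambda\big)=r\,\Big|\frac{d_2}{a_2}\Big|^2\Big(\re\Lambda+\frac{\sigma_2}{\kappa}\sin^2\omega\Big).
\]
The factor multiplying $r$ tends to $(\kappa^{-1}-\sigma_1)/\sigma_2$ as $\omega\to0$. If $\alpha_2=1$, then $a_2=\Delta$, $\sigma_2=1$ and $\Delta/\bar\Delta=-q$, so that $\re(\bar Q_2\Delta)=\sin^2\omega-r\cos\omega$. Fix $\kappa$ so small that $(\kappa^{-1}-\sigma_1)/\sigma_2\geq2$ and $r\leq\omega^2/4$ near $0$. In a neighbourhood of $0$ we then have
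\begin{equation}\label{low}
\re(Q_1a_1)\geq r,\qquad\re(Q_2a_2)=r,\qquad\text{and, if }\alpha_2=1,\quad\re(\bar Q_2\Delta)\geq r+\tfrac14|\Delta|^2 .
\end{equation}
Let $[-2\delta,2\delta]$ lie in this neighbourhood and put
\[
U_i=\chi\nu Q_i+(1-\chi)(\nu+Z_i)=\nu+Z_i+\nu\chi(Q_i-1)-\chi Z_i .
\]
By Lemma \ref{lem:cut}, for all small $\delta$ these symbols are admissible and $\|U_i\|_\pi\leq C$. They equal $1$ at $\omega=0$. Let $U$ act on the three components by $U_1$, $\bar U_2$ and $U_2$. For $w\in\ell^2$ define
\[
\DD(w)=\frac1{2\pi}\int_{-\pi}^\pi\Big(\chi r|\hat w|^2+\tfrac14\chi|\Delta|^2\|\hat z\|_{M_2}^2+\tfrac14(1-\chi)|\Delta|^2|\hat w|^2\Big)d\omega .
\]
We claim that, if $\varepsilon_0$ is small in terms of $\delta$, then
\begin{align}
\langle w,UTw\rangle&\geq0&&\text{for all }w\in\ell^2,\label{lin}\\
\langle w,U(Tw+v+qv')\rangle&\geq\DD(w)+\tfrac14\BB(w)&&\text{for all }w,v\in\ell^2\text{ with \eqref{graph}}.\label{nonlin}
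\end{align}

In $\langle w,UTw\rangle$ the terms containing $B$ are $\langle p,U_2Bz\rangle-\langle Bz,\bar U_2p\rangle=0$. The terms containing $A$ add up to $\langle Ax,(\overline{U_2d_2}-U_1d_1)p\rangle$. By the definition of $Q_1$, this symbol has modulus at most $C(1-\chi)$. The remaining terms are
\[
\langle x,M_1U_1a_1x\rangle+\langle z,M_2\bar U_2\Delta z\rangle+c^{-1}\langle p,U_2a_2p\rangle,
\]
and the middle one vanishes unless $\alpha_2=1$. Plancherel's identity, \eqref{cross}, \eqref{high} and \eqref{low} give
\begin{equation}\label{lin2}
\langle w,UTw\rangle\geq\DD(w)+\frac1{2\pi}\int_{-\pi}^\pi(1-\chi)\big(\tfrac14|\Delta|^2-C\sqrt{\varepsilon_0}\big)|\hat w|^2d\omega .
\end{equation}

Lemma \ref{lem:corr} gives $\langle w,Uv\rangle\geq\frac12[x,\xi]+\frac12[z,\eta]$. For the gradient terms we use $U_1'=\nu+\nu\chi(qQ_1-1)$, which is admissible for small $\delta$ and satisfies $|qU_1-U_1'|\leq C(1-\chi)$. Put $\zeta=\nabla\tilde h_1(x)$. By the Baillon--Haddad theorem, $\|\zeta\|_2^2\leq L_1\langle x,\zeta\rangle\leq CL_1[x,\zeta]$. Thus
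\[
\langle x,U_1q\zeta\rangle\geq\tfrac12[x,\zeta]-C\|(1-\chi)x\|_2\|\zeta\|_2\geq\tfrac14[x,\zeta]-CL_1\|(1-\chi)x\|_2^2 .
\]
The same argument applies to $\tilde h_2$, with $\bar U_2$ and $\bar Q_2$. By \eqref{step}, the two negative terms only enlarge the constant $C$ in \eqref{lin2}. On the support of $1-\chi$ we have $\frac14|\Delta|^2\geq\sin^2(\delta/2)$. So \eqref{lin} and \eqref{nonlin} hold as soon as $C\sqrt{\varepsilon_0}\leq\sin^2(\delta/2)$.

\medskip\noindent\emph{Step 4: an energy inequality between two times.}
For $u=(x,z,p)$ define
\[
\EE(u)=-\sum_{j\geq1}j\langle u,T_ju\rangle=\sigma_1\|x\|_{M_1}^2+\|z\|_{M_2}^2+\frac{\sigma_2}c\|p\|^2+\big(d_1'(1)-d_2'(1)\big)\langle Ax,p\rangle .
\]
By \eqref{cross}, for small $\varepsilon_0$ we have $\EE(u)\geq\sigma|u|^2$, where $\sigma=\frac12\min\{\sigma_1,\sigma_2,1\}$.

In this step $w$ is an arbitrary bounded sequence, $S=\sup_k|w_k|$ and $V=\sup_k|(\Delta w)_k|$. Take integers $J\geq1$ and $m,m'$ with $m+J\leq m'$. Let $\varphi_k$ equal $0$ for $k\leq m$ and for $k\geq m'+J$, equal $1$ on $[m+J,m']$, and be affine in between. We claim that
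\begin{equation}\label{local}
\EE(w_{m'})-\EE(w_m)\leq2\langle\varphi w,U(\varphi Tw)\rangle+C\big(S^2J^{-1/2}+SVJ\big).
\end{equation}
Put $y=U^*(\varphi w)$. Inequality \eqref{lin} for $\varphi w$ gives $0\leq\langle\varphi w,U(\varphi Tw)\rangle+X$, where
\[
X=\sum_k\sum_{j\geq1}(\varphi_{k-j}-\varphi_k)\langle y_k,T_jw_{k-j}\rangle=-\sum_l(\Delta\varphi)_l\sum_{j\geq1}\sum_{k=l}^{l+j-1}\langle y_k,T_jw_{k-j}\rangle .
\]
The increments of $\varphi w$ are at most $V'=V+S/J$. The coefficients of each $U_i$ sum to $1$ and are bounded by $C\pi_j$. Therefore
\[
|y_k|\leq CS,\qquad|y_k-\varphi_kw_k|\leq C\sum_j\pi_j\min\{2S,|j|V'\}\leq C\sqrt{SV'} .
\]
In the last expression for $X$ we replace $y_k$ by $\varphi_lw_l$ and $w_{k-j}$ by $w_l$. This changes the two vectors by at most $C\sqrt{SV'}+jV'$ and $jV$. By \eqref{decay} and $\sum_l|(\Delta\varphi)_l|=2$,
\[
\Big|X-\sum_l\varphi_l(\Delta\varphi)_l\,\EE(w_l)\Big|\leq CS\big(\sqrt{SV'}+V'\big)\leq C\big(S^2J^{-1/2}+SVJ\big).
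\]
Where $\varphi$ rises, $|\EE(w_l)-\EE(w_m)|\leq CSVJ$ and the weights $\varphi_l(\Delta\varphi)_l$ sum to $\frac12+\frac1{2J}$. Where it falls, $|\EE(w_l)-\EE(w_{m'})|\leq CSVJ$ and the weights sum to $-\frac12+\frac1{2J}$. This proves \eqref{local}.

\medskip\noindent\emph{Step 5: a damped system.}
The iterates need not belong to $\ell^2$, so \eqref{nonlin} does not apply to them directly. For $\mu>0$ and $e\in\ell^2$, consider
\begin{equation}\label{damped}
Tw+v+qv'+\mu w=e
\end{equation}
together with \eqref{graph}, where all sequences vanish for $k\leq0$. We have $\langle u,T_0u\rangle=|u|^2+\beta_2^{(0)}\langle Ax,p\rangle$, so $T_0$ is monotone for small $\varepsilon_0$. By Minty's theorem, \eqref{damped} determines $(w_k,v_k)$ uniquely from $e_k$ and the earlier terms. Taking the inner product with $w_k$ shows that
\begin{equation}\label{large}
\mu\|w_k\|\leq\|e_k\|+\sum_{j\geq1}\|T_j\|\|w_{k-j}\|+\max\{L_1,L_2\}\|w_{k-1}\| .
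\end{equation}
If the solution $w$ lies in $\ell^2$, then so do $v'$ and $v$. In that case \eqref{nonlin} and $\re U_i\geq\frac12$ give
\begin{equation}\label{apriori}
\DD(w)+\tfrac14\BB(w)+\tfrac\mu2\|w\|_2^2\leq\langle w,Ue\rangle .
\end{equation}
In particular $\|w\|_2\leq C_0\|e\|_2/\mu$, with a constant $C_0\geq1$.

Call $\mu$ \emph{good} if the solution lies in $\ell^2$ for every $e$. By \eqref{large} and Young's convolution inequality on finite intervals, all large $\mu$ are good. Let $\mu$ be good, let $(1-\frac1{2C_0})\mu\leq\mu'\leq\mu$, and let $w$ solve \eqref{damped} with $\mu'$. Write $\mathbf 1_N$ for truncation to $k\leq N$. Up to time $N$, the sequence $w$ agrees with the solution for $\mu$ and the right-hand side $\mathbf 1_N(e+(\mu-\mu')w)$. Hence
\[
\|\mathbf 1_Nw\|_2\leq C_0\|e\|_2/\mu+\tfrac12\|\mathbf 1_Nw\|_2\qquad\forall N,
\]
and $\mu'$ is good. It follows that every $\mu>0$ is good.

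\medskip\noindent\emph{Step 6: proof of (ii).}
Let $w$ again be the sequence from Step 2. Fix $N$ and let $w^\mu\in\ell^2$ solve \eqref{damped} with $e=e^0+\mu\mathbf 1_Nw$. By uniqueness, $w^\mu$ and its subgradients agree with $w$ and $v$ up to time $N$. Let $S,V,\DD,\BB$ refer to $w^\mu$. From \eqref{apriori} and \eqref{decay} we get
\begin{equation}\label{first}
\DD+\BB+\mu\|w^\mu\|_2^2\leq C\big(SR+\mu\|\mathbf 1_Nw\|_2^2\big).
\end{equation}
We split $\Delta=\chi\Delta+(1-\chi)\Delta$. Lemma \ref{lem:cut} applied to the first part and Plancherel's identity applied to the second give $V\leq C\sqrt\delta\,S+2\sqrt\DD$.

Now apply \eqref{local} to $w^\mu$ with $m=-J$ and any $m'\geq0$, and substitute $Tw^\mu$ from \eqref{damped}. The subgradient and gradient terms contribute at most $C\BB$, because $0\leq\varphi\leq1$, $\|U_i\|_\pi\leq C$ and $\pi_j\leq3\pi_{j+1}$. The term $-\mu\langle\varphi w^\mu,U(\varphi w^\mu)\rangle$ is nonpositive. The term containing $e$ is at most $C(SR+\mu\|w^\mu\|_2\|\mathbf 1_Nw\|_2)$. Taking the supremum over $m'$ and using \eqref{first}, we obtain
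\[
\sigma S^2\leq C\big(SR+\mu\|\mathbf 1_Nw\|_2^2\big)+C\big(J^{-1/2}+J\sqrt\delta\big)S^2+CJS\sqrt\DD .
\]
We fix first $J$ and then $\delta$ so that $C(J^{-1/2}+J\sqrt\delta)\leq\sigma/2$. After that we fix $\varepsilon_0$ as required in Steps 3--5. These choices depend only on the scheme. Since $S$ is finite, Young's inequality and \eqref{first} give
\begin{equation}\label{closed}
S^2+\BB+\DD\leq C\big(R^2+\mu\|\mathbf 1_Nw\|_2^2\big).
\end{equation}
We have $\sum_k\|(\Delta z^\mu)_k\|^2_{M_2}\leq4\DD$. If the scheme is dissipative of order $n$, then $r\geq\omega^{2n}/C$ near $0$, and so $\sum_k|(\Delta^nw^\mu)_k|^2\leq C\DD$. In these sums, in $S$ and in $\BB$ we keep only the terms whose time indices are at most $N$. Letting $\mu\to0$ and then $N\to+\infty$ in \eqref{closed}, we find for the actual iterates
\begin{equation}\label{bounds}
\sup_k|w_k|^2+\BB(w)+\sum_k\|(\Delta z)_k\|_{M_2}^2\leq CR^2
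\end{equation}
and, in the dissipative case,
\begin{equation}\label{dn}
\sum_k|(\Delta^nw)_k|^2\leq CR^2 .
\end{equation}
By the third row of \eqref{system}, $(Bz_k)$ is bounded. Since $M_2+B^*B\in\mathcal P_\rho(\GG)$, the sequence $(w^k)_{k\geq0}$ is bounded. For $k\geq1$ we have
\[
0\leq L(x^k,z^k,p^*)-\Phi^*=(\tilde f+\tilde h_1)(x_k)+(\tilde g+\tilde h_2)(z_k)\leq\langle w_k,v_k+v'_k\rangle .
\]
The right-hand sides sum to at most $\BB(w)/\pi_0$, which proves \eqref{mainbound}.

The third row of \eqref{system} also shows that $Ax^k+Bz^k-b$ is the sum of $(A(1-d_2)x-c^{-1}a_2p)_k$ and the third component of $e^0_k$. Both $1-d_2$ and $a_2$ are products of $\Delta$ and a symbol, so the sum of the first part over $1\leq k\leq N$ telescopes. By \eqref{step}, \eqref{decay} and \eqref{bounds}, the total has norm at most $CR/\sqrt c$. This is the first estimate in \eqref{ergodic}. The second follows from the first and from $0\leq L(\bar x^N,\bar z^N,p^*)-\Phi^*\leq CR^2/N$, which holds by Jensen's inequality.

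\medskip\noindent\emph{Step 7: proof of (iv).}
For $k\geq1$ the vector $t_k=\sum_{j\geq0}T_jw_k+v_k+v_k'$ belongs to $\FF(w^k)$. By \eqref{system},
\[
t_k=e_k^0+\sum_{j\geq1}T_j(w_k-w_{k-j})+v_k'-v'_{k-1}.
\]
Using \eqref{step} and \eqref{decay} we deduce
\begin{equation}\label{res}
\|t_k\|\leq C\max\{\|M_1\|,\|M_2\|,c^{-1}\}^{1/2}\Big(\vartheta^kR+\sum_{j\geq0}\vartheta^j|(\Delta w)_{k-j}|\Big).
\end{equation}
Let the scheme be dissipative of order $n$. For an integer $I\geq1$ put $P=(1+q+\dots+q^{I-1})/I$. Then $1-P=\Delta\tilde P$, where $\tilde P$ has nonnegative coefficients with sum at most $I$, and
\[
\Delta=\frac{1-q^I}I\sum_{l=0}^{n-1}(1-P)^l+(1-P)\tilde P^{\,n-1}\Delta^n .
\]
By \eqref{bounds} and \eqref{dn} this gives a decomposition
\begin{equation}\label{split}
\Delta w=u+u',\qquad\sup_k|u_k|\leq\frac{CR}I,\qquad\sum_k|u'_k|^2\leq CR^2I^{2n-2}.
\end{equation}
With $I=\lceil N^{1/(2n)}\rceil$ we obtain $\sum_{k\leq N}|(\Delta w)_k|^2\leq CR^2N^{1-1/n}$. Together with \eqref{res} and Young's convolution inequality, this proves the upper bound in (iv).

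\medskip\noindent\emph{Step 8: proof of (iii).}
We first show that $|(\Delta w)_k|\to0$. In the dissipative case this follows from \eqref{split}, since $I$ is arbitrary. If $f$ is strongly convex, then $x_k\to0$ by \eqref{mainbound}, and $\|(\Delta z)_k\|_{M_2}\to0$ by \eqref{bounds}. For fixed $j\geq0$ and large $k$, the second row of \eqref{system} gives
\[
\langle Bz_k,p_{k-j}\rangle=\big\langle z_k,\,M_2(\Delta z)_{k-j}+\eta_{k-j}+\nabla\tilde h_2(z_{k-j-1})\big\rangle ,
\]
and this tends to $0$ because $\BB(w)<+\infty$. By dominated convergence, $\langle Bz_k,(a_2p)_k\rangle\to0$. The third row gives $Bz_k+c^{-1}(a_2p)_k\to0$, so $(a_2p)_k\to0$. By Lemma \ref{lem:zero}, $1/\tilde a_2$ has summable coefficients, and hence $(\Delta p)_k\to0$.

In both cases $t_k\to0$ by \eqref{res}. The graph of $\FF$ is sequentially closed in the weak-strong topology. So every weak sequential cluster point of $(w^k)$ is a saddle point.

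Next we show that $\EE(w^k-w^*)$ converges. Fix $l\geq1$, put $V_l=\sup_{k>l}|(\Delta w)_k|$, and apply \eqref{local} to the sequence $(w_{\max\{k,l\}})_{k\in\ZZ}$, with $m\geq l$ and an arbitrary $J$. This sequence equals $w$ on the support of $\varphi$. By \eqref{decay}, replacing it by $w$ under $T$ costs at most $CR^2\vartheta^{m-l}$. Let $\BB_m$ be the part of $\BB(w)$ in which the time index of the first argument exceeds $m$, so that $\BB_m\to0$. Using \eqref{system}, we obtain for $m'\geq m+J$
\[
\EE(w_{m'})-\EE(w_m)\leq C\big(\BB_m+R^2\vartheta^{m-l}+R^2J^{-1/2}+RV_lJ\big).
\]
Hence $\limsup_k\EE(w_k)-\liminf_k\EE(w_k)\leq C(R^2J^{-1/2}+RV_lJ)$. Letting $l\to+\infty$ and then $J\to+\infty$ shows that the limit exists. This is true for every saddle point $w^*$.

We conclude with Opial's argument. Let $\bar w$ and $\bar w'$ be weak sequential cluster points. The difference $\EE(w^k-\bar w)-\EE(w^k-\bar w')$ converges and is a continuous affine function of $w^k$. Along the two subsequences its limits are $-\EE(\bar w-\bar w')$ and $\EE(\bar w-\bar w')$. Thus $|\bar w-\bar w'|=0$, which means $\bar x=\bar x'$, $\bar p=\bar p'$ and $M_2\bar z=M_2\bar z'$. Feasibility gives $B\bar z=B\bar z'$, and so $\bar z=\bar z'$. The bounded sequence $(w^k)_{k\geq0}$ therefore converges weakly.
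\end{proof}

We say that a property holds \emph{universally} for a scheme if, for some $\varepsilon_0>0$, it holds for every run of Algorithm \ref{alg} that satisfies \eqref{step} on a problem with a saddle point. Both tests are runs of this kind, so Theorem \ref{th:main} gives the announced equivalence.

\begin{corollary}\label{cor:equiv}
The iterates of a zero-stable scheme are universally bounded if and only if they are bounded on the scalar problem for all small $s$. They universally converge weakly to a saddle point if and only if they converge to $0$ on the scalar problem for all small $s$. For an arbitrary scheme, weak convergence to a saddle point with $|w^{k+1}-w^k|\to0$ holds universally if and only if the scheme is zero-stable and dissipative.
\end{corollary}

\begin{remark}\label{rem:mon}\upshape
Monotonicity of $\partial f$ and $\partial g^*$ is not enough. In Remark \ref{rem:pd} let all rules equal $1$, and take $\tau=c=1$ and $A=s\Id$ on $\mathbb C\cong\R^2$. Replace both subdifferentials by multiplication with $is/2$, which is maximally monotone. There is a solution proportional to $\lambda^k$ if $(1-\lambda^{-1}+is/2)^2+s^2\lambda^{-1}=0$. With $(1+is/2)\lambda=e^{i\phi}$ this becomes $4\sin^2(\phi/2)=s^2/(1+is/2)$, which has a root $\phi=s-is^2/4+O(s^3)$. Then $|\lambda|=1+s^2/8+O(s^3)$. So this scheme, which is neutral, has unbounded iterates for every small $s>0$.
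\end{remark}

\section{Applications}\label{sec3}

We first classify some concrete methods and then derive rates under strong convexity.

\subsection{Proximal AMA and other schemes}

Put $Y=\tilde a_1\tilde a_2/(\beta_1\beta_2)$. Since $\Delta^2/q=-4\sin^2(\omega/2)$, we have
\[
\Theta(\omega)=-4\sin^2(\omega/2)\im Y(e^{-i\omega})=Y'(1)\,\omega^3+O(\omega^5).
\]
Table \ref{tab} lists the leading terms for several schemes. All of them are zero-stable by Remark \ref{rem:zero}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Rules different from $1$ & Leading term of $\Theta$\\
\midrule
Proximal AMA & none & $\Theta\equiv0$\\
Simultaneous updates & $\beta_2=q$ & $-\omega^3$\\
Linearized ADMM & $\beta_1=2-q$ & $\omega^3$\\
Chambolle--Pock \cite{cp} & $\beta_2=1+\theta\Delta$ & $\theta\omega^3$\\
Reflected \cite{mt} & $\beta_1=2-q$, $\beta_2=q\beta_1$ & $\omega^3$\\
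Golden ratio type \cite{cy} & $\alpha_1=(1-t)/(1-tq)$ & $t(1-t)^{-2}\omega^3$\\
Inertial \cite{lp} & $\alpha_1=\alpha_2=\beta_1=1+t\Delta$, $\beta_2=2-q\alpha_1$ & $(1-t)(1-3t)\omega^3$\\
Inertial centers & $\alpha_1=\alpha_2=1+t\Delta$, $\beta_2=1+\theta\Delta$ & $(1-t)(\theta(1-t)-2t)\omega^3$\\
Adams--Bashforth 2 & $\beta_1=(3-q)/2$, $\beta_2=q\beta_1$ & $-\omega^5/2$\\
Adams--Bashforth 3 & $\beta_1=(23-16q+5q^2)/12$, $\beta_2=q\beta_1$ & $3\omega^5/4$\\
Order $n$ & $\beta_2=1+(-1)^{n-1}\Delta^{2n-1}$ & $\omega^{2n+1}$\\
\bottomrule
\end{tabular}
\caption{Some schemes, with $|t|<1$ and $\theta\in\R$. If the displayed coefficient vanishes, the higher-order terms decide.}\label{tab}
\end{table}

Proximal AMA is neutral. Under \eqref{step}, with an absolute constant $\varepsilon_0$, Algorithm \ref{alg:ama} therefore has bounded iterates and satisfies \eqref{ergodic} for merely convex $f$. This includes the choice $M_2=\varsigma^{-1}\Id-cB^*B$, $\varsigma>0$, of \cite{bbcw}, which turns the second subproblem into a proximal step. If $f$ is strongly convex, then the iterates converge with stepsizes that do not depend on the modulus.

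The table also recovers the bound $t<1/3$ of \cite{lp} and shows that no larger $t$ works for that scheme. In contrast, the scheme with inertial centers converges universally for every $|t|<1$ if $\theta>2t/(1-t)$, and it is unstable if $\theta<2t/(1-t)$. The last row shows that every exponent in Theorem \ref{th:main}(iv) occurs.

\subsection{Accelerated rates under strong convexity}

In this subsection $h_1=h_2=0$, $A\neq0$, $M_2=0$, $M_1=\tau^{-1}\Id$ and $\tau c\|A\|^2=\varepsilon_0$. Condition \eqref{step} leaves the ratio of $\tau$ and $c$ free, and this suffices for acceleration. Part (b) below is the usual restart argument.

\begin{corollary}\label{cor:acc}
Let the scheme be zero-stable and not unstable, let $w^*$ be a saddle point, and let $f$ be $\gamma$-strongly convex.
\begin{enumerate}
\item[(a)] Let $g^*\circ B^*$ be $\gamma'$-strongly convex and choose $\tau\gamma=c\gamma'$. Then $|w^k-w^*|^2\leq CR^2\,2^{-k/K}$ for all $k\geq0$, with $K\leq C(1+\|A\|/\sqrt{\gamma\gamma'})$ and with $C$ depending only on the scheme.
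\item[(b)] There is an integer $K$, depending only on the scheme, with the following property. In stage $l=0,1,\dots$ perform $K2^l$ iterations with $\tau=2^{-l}/\gamma$, starting from the constant histories $y^l$ for $x$ and $p^0$ for $p$. Let $y^{l+1}$ be the average of the $x$-iterates of this stage. If $N$ is the total number of iterations at the end of stage $l$, then $\|y^{l+1}-x^*\|^2$ is $O(N^{-2})$, and so are the infeasibility and the objective error of the stage averages.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $k\geq1$ we have $B^*p^k\in\partial g(z^k)$, and hence $Bz^k\in\partial(g^*\circ B^*)(p^k)$. The Young--Fenchel equality gives
\[
\tilde g(z^k-z^*)=g^*(B^*p^*)-g^*(B^*p^k)-\langle Bz^k,p^*-p^k\rangle\geq\tfrac{\gamma'}2\|p^k-p^*\|^2 .
\]
Thus $L(x^k,z^k,p^*)-\Phi^*\geq\frac\epsilon2|w^k-w^*|^2$, where $\epsilon=\tau\gamma=\sqrt{\varepsilon_0\gamma\gamma'}/\|A\|$. Put $R_k^2=\sum_{j\geq0}\vartheta^j|w^{k-j}-w^*|^2$. By \eqref{mainbound}, $\sum_{l\geq1}R_l^2\leq C(1+\epsilon^{-1})R_0^2$. Applied from time $l$ onwards, the same estimate gives $R_k\leq CR_l$ for $k\geq l$. Therefore $kR_k^2\leq C(1+\epsilon^{-1})R_0^2$. This holds from any starting time, so $R_k^2$ is at least halved every $K=\lceil2C(1+\epsilon^{-1})\rceil$ iterations.

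(b) Put $D_l=\|y^l-x^*\|^2$ and $E=\|A\|^2\|p^0-p^*\|^2/(\varepsilon_0\gamma^2)$. In stage $l$ we have $R^2=(1-\vartheta)^{-1}\gamma2^l(D_l+4^{-l}E)$. By \eqref{mainbound}, strong convexity and Jensen's inequality, $D_{l+1}\leq\frac CK(D_l+4^{-l}E)$. For $K\geq8C$, induction gives $D_l\leq4^{-l}\max\{D_0,E\}$. Hence $R^2$ and $c^{-1}$ are $O(2^{-l})$ in stage $l$, and both bounds in \eqref{ergodic} are $O(4^{-l})$. It remains to note that $N<K2^{l+1}$.
\end{proof}

These are the orders of the accelerated methods in \cite{cp}; see \cite{ox,zhz} for corresponding lower bounds. They hold in particular for Proximal AMA, for which convergence rates were asked in \cite{bbcw}. The stepsizes of Theorem \ref{th:old} cannot give (a). If $g^*\circ B^*=\frac{\gamma'}2\|\cdot\|^2$, then the component of $p^k-p^*$ in $\ker A^*$ is divided by $1+c\gamma'$ in each iteration. With $c<2\gamma/\|A\|^2$, halving it takes at least a constant times $\|A\|^2/(\gamma\gamma')$ iterations.

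\section{Conclusions and further research}\label{sec4}

For small stepsizes, the convergence analysis of a zero-stable multistep primal-dual method reduces to the Taylor expansion of one scalar function. Proximal AMA lies on the boundary between the convergent and the divergent schemes. Strong convexity makes its iterates converge, but it is not needed for their boundedness or for the ergodic rate $O(1/N)$. By Remark \ref{rem:mon}, this does not carry over to monotone inclusions.

The following questions remain open here.

(1) We have not computed $\varepsilon_0$, and the value that the proof provides is small. In particular, \eqref{step} is more restrictive in $L_1$ and $L_2$ than Theorem \ref{th:old}, by a constant factor. It would be useful to characterize the largest permitted $\varepsilon_0$ in terms of the four rules.

(2) Theorem \ref{th:main} concerns constant metrics, and Corollary \ref{cor:acc}(b) changes them only at restarts. One may ask whether the equivalence persists for slowly varying metrics and rules.

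(3) Algorithm \ref{alg} applies $A$ and $A^*$ once per iteration. For methods with several stages, such as the extragradient method, a suitable family of test problems has still to be found.

\end{document}
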